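# CONSISTENCY IN LINEAR INVERSE PROBLEMS WHEN HELLINGER DISTANCES CONVERGE POINTWISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear inverse problem with independent errors that have a common known distribution. Evans and Stark proved that the model is consistently estimable if the sums of squared Hellinger distances, divided by constants $C_n\to\infty$, converge uniformly to a squared metric $d^2$ on an increasing sequence of totally bounded sets that exhaust the class of models. We assume only pointwise convergence. Separability of $d$ then suffices for almost sure consistency in $d$, and it is necessary if the errors have a density. Our main result needs no separability. If the errors have a density or an atom and $\limsup_n C_{n+\lceil C_n\rceil}/C_n>1$, as when $C_n=n$, then every model in a Borel class can be recovered exactly from the data sequence. If the class is a countable union of weakly compact sets, some sequence of estimators converges almost surely in norm. For every error density, this growth condition on nondecreasing $C_n$ is necessary as well as sufficient for these conclusions to hold in all problems. The condition on the errors cannot be omitted.

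## 1. INTRODUCTION

This paper asks when the unknown in a linear inverse problem can be estimated consistently. A model $\theta$ lies in a known subset $\Theta$ of a separable Banach space. We observe a sequence of linear functionals of $\theta$, contaminated by independent errors with known distribution $\mu$. No moments of $\mu$ need exist.

Evans and Stark [8, Theorem 2.12] compare two models by adding the squared Hellinger distances between the distributions of the first $n$ data and dividing by a constant $C_n\to\infty$. Call the result $d_n^2$. They suppose that $\Theta$ is an increasing union of sets $\Theta_h$, that $d_n$ converges uniformly on each $\Theta_h\times\Theta_h$ to a metric $d$, and that each $\Theta_h$ is totally bounded for $d$. They obtain estimators that converge in probability in the metric $d$.

Hypotheses that limit the size of $\Theta$ are usual in this subject. In nonlinear regression, Jennrich [10] requires uniform convergence on a compact set and Wu [18] uses conditions of Lipschitz type; see [15] for noncompact parameter spaces. Van de Geer and Wegkamp [17] study least squares under entropy conditions. The risk bounds of Birgé [4] and of Baraud, Birgé and Sart [2] involve the dimensions of approximating models. Lev, Peled and Peres [13] recover signals from Gaussian noise under bounds on volume growth.

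We suppose only that $d_n$ converges *pointwise* to a metric $d$, and prove the following.

1. If $(\Theta,d)$ is separable, there are estimators that converge almost surely in $d$, whatever $\mu$ may be. If $\mu$ has a density, separability is necessary (Theorem 2.5). This contains the theorem of Evans and Stark.

2. Suppose either that $(\Theta,d)$ is separable, or that $\mu$ has a density or an atom and
$$\limsup_{n\to\infty}\ \frac{C_{n+\lceil C_n\rceil}}{C_n}>1. \tag{1.1}$$
If $\Theta$ is Borel, the infinite data sequence determines $\theta$ almost surely. If $\Theta$ is a countable union of weakly compact sets, there are estimators that converge almost surely in *norm* (Theorem 3.6).

3. If $\mu$ has a density and $C_n$ is any nondecreasing sequence tending to infinity that violates (1.1), both conclusions of 2 fail for some problem with compact $\Theta$ (Theorem 4.1). They can also fail for $C_n=n$ and certain singular continuous $\mu$ (Theorem 4.3).

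Condition (1.1) holds for $C_n=n$ and fails for $C_n=n/\log(n+2)$. Sequences that violate it are discrete versions of Beurling's slowly varying functions [3, §2.11].

The first result is a short application of Birgé's method of pairwise tests. The main novelty is the second alternative in 2, together with its sharpness. There $\Theta$ may contain uncountably many models at a fixed $d$-distance from each other, and no entropy bound is assumed or used. We show that if some model chosen after seeing the noise could fit the noise, then the distances between some pair of models would have to oscillate.

The closest antecedent we know is in dynamical systems. Downarowicz [6] proved that positive topological entropy produces pairs of orbits whose average distance oscillates. McGoff and Nobel [14] proved that families of dynamical models with zero entropy can be separated from noise. Those results concern compact shift-invariant families of signals. An inverse problem has no such invariance, and our argument uses no ergodic theory.

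Section 2 fixes notation and treats the separable case. Section 3 proves the main theorem and gives examples. Section 4 constructs the counterexamples. Appendix A states the results we borrow from descriptive set theory and functional analysis.

## 2. CONSISTENCY IN THE LIMITING METRIC

**2.1. The linear inverse problem.** Let $\mathcal T$ be a separable Banach space, let $\Theta\subset\mathcal T$ have at least two points, and let $\kappa_1,\kappa_2,\ldots\in\mathcal T^*$. The data are
$$X_i=\langle\kappa_i,\theta\rangle+\epsilon_i,\qquad i\in\mathbb N, \tag{2.1}$$
where the $\epsilon_i$ are independent with distribution $\mu$. Write $\mathbb P_\theta$ for the distribution of the whole sequence $X$.

**Notation 2.1.** Let $\mu_a$ be the distribution of $a+\epsilon_1$. Put
$$\delta^2(a,b)=\tfrac12\int\big(\sqrt{d\mu_a}-\sqrt{d\mu_b}\big)^2,\qquad H_n^2(\theta,\theta')=\sum_{i=1}^n\delta^2\big(\langle\kappa_i,\theta\rangle,\langle\kappa_i,\theta'\rangle\big).$$
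Given positive constants $C_n$, put $d_n=H_n/\sqrt{C_n}$. If $\mu$ has a density then $\delta$ is continuous, because translation is continuous in $L_2(\mathbb R)$.

**Definition 2.2.** The problem satisfies *condition* (P) if $C_n\to\infty$ and $d_n$ converges pointwise on $\Theta\times\Theta$ to a metric $d$.

**Definition 2.3.** The model is *consistently estimable* in a given topology if there are measurable maps $\hat\theta_n:\mathbb R^n\to\Theta$ such that $\hat\theta_n(X_1,\dots,X_n)\to\theta$ in $\mathbb P_\theta$-probability for every $\theta\in\Theta$. It is *strongly* consistently estimable if the convergence is almost sure. Following [13], the model is *recoverable* if there is a Borel map $\Psi:\mathbb R^{\mathbb N}\to\mathcal T$ with $\mathbb P_\theta\{\Psi(X)=\theta\}=1$ for every $\theta\in\Theta$.

**2.2. The separable case.** Tests of the following kind are due to Birgé and Le Cam [4], [12, §16.4]. We include a proof for completeness.

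**Lemma 2.4.** *Suppose $H=H_n(\theta',\theta'')>0$. There is a Borel rule that uses $X_1,\dots,X_n$ to choose between $\theta'$ and $\theta''$ and has the following property. If $H_n(\theta,\theta')\le H/10$, it chooses $\theta''$ with $\mathbb P_\theta$-probability at most $\exp(-H^2/35)$. The same holds with $\theta'$ and $\theta''$ interchanged.*

*Proof.* Let $P_i,Q_i,S_i$ be the distributions of $X_i$ under $\theta',\theta'',\theta$. Let $\psi_i$ be a Borel version of $d(Q_i-P_i)/d(Q_i+P_i)$ with $|\psi_i|\le1$ everywhere. Put $U=\sum_{i\le n}\psi_i(X_i)$ and
$$v=\sum_{i\le n}\int\psi_i^2\,d(P_i+Q_i)=\mathbb E_{\theta''}U-\mathbb E_{\theta'}U .$$
Since $(q-p)^2/(q+p)\ge(\sqrt q-\sqrt p)^2$, we have $v\ge2H^2$. Choose $\theta''$ if and only if $U>\mathbb E_{\theta'}U+v/2$.

Let $p_i,s_i$ be the densities of $P_i,S_i$ with respect to $P_i+S_i$, and take norms in the direct sum of the spaces $L_2(P_i+S_i)$. Then
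$$\|\sqrt s-\sqrt p\|=\sqrt2\,H_n(\theta,\theta')\le\sqrt v/10,\qquad \|\psi\sqrt p\|\le\sqrt v,$$
so $\|\psi\sqrt s\|\le1.1\sqrt v$. Hence $\operatorname{Var}_\theta U\le2v$. By the Cauchy–Schwarz inequality, $|\mathbb E_\theta U-\mathbb E_{\theta'}U|\le0.21v\le v/4$. Bernstein's inequality bounds the probability of choosing $\theta''$ by
$$\exp\Big(-\frac{(v/4)^2}{4v+v/3}\Big)\le\exp(-H^2/35).$$
The other case is symmetric. ∎

**Theorem 2.5.** *Assume (P). If $(\Theta,d)$ is separable, the model is strongly consistently estimable in the $d$-topology, by Borel estimators that each take finitely many values. If $\mu$ has a density and $(\Theta,d)$ is not separable, the model is not consistently estimable in the $d$-topology.*

*Proof.* Let $S_1\subset S_2\subset\cdots$ be nonempty finite subsets of $\Theta$ with $d$-dense union. Choose $n_1<n_2<\cdots$ so that $C_{n_k}\ge k$, and so that $d_{n_k}>0$ and $|d_{n_k}-d|\le1/k$ at all pairs of distinct points of $S_k$. Apply Lemma 2.4 with $n=n_k$ once to each such unordered pair.

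For $t\in S_k$, let $e_k(t)$ be the largest value of $d(t,t')$ among those $t'\in S_k$ chosen against $t$, or zero if there are none. Let $\tilde\theta_k$ minimize $e_k$, with ties broken in a fixed order. Of any two distinct points one is chosen against the other, so
$$d(\tilde\theta_k,t)\le\max\{e_k(\tilde\theta_k),e_k(t)\}=e_k(t),\qquad t\in S_k. \tag{2.2}$$

Fix $\theta\in\Theta$ and $\eta>0$, and take $t\in\bigcup_kS_k$ with $d(\theta,t)<\eta$. For large $k$ we have $t\in S_k$ and $d_{n_k}(\theta,t)<\eta$, and every $t'\in S_k$ with $d(t,t')>11\eta$ has $d_{n_k}(t,t')\ge10\eta$. Thus
$$\mathbb P_\theta\{e_k(t)>11\eta\}\le|S_k|\exp(-100\eta^2k/35).$$
We may take $|S_k|\le k$, and then these probabilities are summable. By (2.2) and the Borel–Cantelli lemma, $\limsup_kd(\tilde\theta_k,\theta)\le12\eta$ almost surely. As $\eta$ is arbitrary, the estimators $\hat\theta_n=\tilde\theta_k$, $n_k\le n<n_{k+1}$, are strongly consistent.

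For the converse, a nonseparable $\Theta$ contains, for some $\eta>0$, uncountably many points at mutual distances greater than $2\eta$. Suppose $\hat\theta_n$ is consistent and $\mu$ has a density. For each of these points $\theta$, the set $\{y\in\mathbb R^n:d(\hat\theta_n(y),\theta)<\eta\}$ has positive Lebesgue measure for some $n$. Uncountably many points share the same $n$, and their sets are disjoint. That is impossible. ∎

**Remark 2.6.** The hypotheses of [8, Theorem 2.12] imply (P) and separability. When $\mu$ has a density, total boundedness can simply be deleted from that theorem: each $(\Theta_h,d_n)$ is then separable, and uniform convergence passes separability to $d$.

**Example 2.7.** Suppose $\mu$ has a density, $\sup_i\|\kappa_i\|<\infty$, and (P) holds with $C_n=n$. Then $d$ is continuous for the norm, so $(\Theta,d)$ is separable. In particular, the conclusion of [8, Example 2.18] holds for all of $C([0,1])$, without the Hölder condition.

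## 3. RECOVERY AND CONSISTENCY WITHOUT SEPARABILITY

**3.1. A measure of fit.** We shall score a model by averaging a bounded function $r$ of its residuals.

**Notation 3.1.** Put
$$\rho(t)=1-\delta^2(0,t),\qquad r(u)=\mathbb E\,\rho(u-\epsilon_2),\qquad R(t)=\mathbb E\,r(\epsilon_1-t).$$
For finite signed Borel measures $\alpha,\beta$ on $\mathbb R$, put
$$B(\alpha,\beta)=\iint\rho(s-t)\,\alpha(ds)\,\beta(dt),\qquad \|\alpha\|_\rho^2=B(\alpha,\alpha).$$
Note that $\rho(s-t)=\int\sqrt{d\mu_s\,d\mu_t}$. Thus $\rho$ is even, takes values in $[0,1]$, and has $\rho(0)=1$.

**Lemma 3.2.** *(a) For every $\mu$, the function $\rho$ is upper semicontinuous and vanishes at infinity, and the form $B$ is positive semidefinite.*

*(b) If $\mu$ has a density or an atom, then for each $\eta>0$ there is $\gamma>0$ such that*
$$R(t)\le R(0)-\gamma\big(\delta^2(0,t)-\eta\big),\qquad t\in\mathbb R. \tag{3.1}$$

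*Proof.* (a) We claim that
$$2\rho(t)=\inf_g\Big\{\int g\,d\mu+\int g^{-1}d\mu_t\Big\},$$
where $g$ ranges over continuous functions bounded away from $0$ and $\infty$. One direction is the inequality of arithmetic and geometric means. For the other, let $p,q\le1$ be the densities of $\mu,\mu_t$ with respect to $\mu+\mu_t$. Approximate $\sqrt{(q+\eta)/(p+\eta)}$ in $L_1(\mu+\mu_t)$ by continuous functions with the same bounds, and let $\eta\downarrow0$. Thus $\rho$ is an infimum of continuous functions of $t$, and so is upper semicontinuous.

For every Borel set $A$, the Cauchy–Schwarz inequality gives
$$\rho(t)\le\sqrt{\mu(A)\mu_t(A)}+\sqrt{\mu(A^c)\mu_t(A^c)}. \tag{3.2}$$
Taking $A$ to be a large interval shows that $\rho$ vanishes at infinity.

Every finite matrix $(\rho(t_j-t_l))$ is a Gram matrix. Let $\alpha$ have total variation one, let $h=d\alpha/d|\alpha|$, and let $Z_1,\dots,Z_N$ be independent with distribution $|\alpha|$. Then
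$$0\le\mathbb E\sum_{j,l}h(Z_j)h(Z_l)\rho(Z_j-Z_l)=N+N(N-1)B(\alpha,\alpha).$$
Letting $N\to\infty$ gives $B(\alpha,\alpha)\ge0$.

(b) First, $R(0)=\mathbb E\rho(\epsilon_1-\epsilon_2)>0$. If $\mu$ has a density, this holds because $\rho$ is continuous and $\epsilon_1-\epsilon_2$ charges every neighborhood of $0$. If $\mu$ has an atom, it holds because $\mathbb P\{\epsilon_1=\epsilon_2\}>0$. By (a) and Fatou's lemma, $R$ is upper semicontinuous and vanishes at infinity.

Next, $2(R(0)-R(t))=\|\mu-\mu_t\|_\rho^2\ge0$. Suppose this vanishes for some $t\ne0$. Translation invariance and the triangle inequality then give $R(mt)=R(0)$ for all $m\in\mathbb N$, which is impossible. It follows that
$$\sup_{|t|\ge\tau}R(t)<R(0)\quad\text{for every }\tau>0. \tag{3.3}$$

It remains to bound $R(0)-R(t)$ below by some $\gamma>0$ on $\{t:\delta^2(0,t)\ge\eta\}$, for then (3.1) follows from $\delta^2\le1$ and $R\le R(0)$. If $\mu$ has a density, that set is bounded away from $0$, and (3.3) suffices.

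Suppose instead that $\mu\{a\}=p>0$. As $t\to0$ through nonzero values, $\mu_t\{a\}\to0$, so (3.2) gives $\limsup\rho(t)\le\sqrt{1-p}$. Apply Fatou's lemma separately on $\{\epsilon_1=\epsilon_2\}$ and its complement to get
$$\limsup_{t\to0,\ t\ne0}R(t)\le R(0)-\big(1-\sqrt{1-p}\,\big)\,\mathbb P\{\epsilon_1=\epsilon_2\}.$$
With (3.3), this shows that $\sup_{t\ne0}R(t)<R(0)$. ∎

**3.2. Fitting the noise forces oscillation.**

**Notation 3.3.** A sequence of *windows* is a sequence of nonempty finite sets $V_k\subset\mathbb N$ with $\max V_k<\min V_{k+1}$. Write $\operatorname{av}_k$ for the average over $i\in V_k$. Put
$$D_k(\theta,\theta')=\operatorname{av}_k\delta^2\big(\langle\kappa_i,\theta\rangle,\langle\kappa_i,\theta'\rangle\big),\qquad \omega=\sup_{\theta,\theta'\in\Theta}\Big\{\limsup_kD_k(\theta,\theta')-\liminf_kD_k(\theta,\theta')\Big\}.$$
Given $\theta_0\in\Theta$, put $a_i(\theta)=\langle\kappa_i,\theta-\theta_0\rangle$ and
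$$W_k(e,\theta)=\operatorname{av}_k\big[r(e_i-a_i(\theta))-R(a_i(\theta))\big],\qquad e\in\mathbb R^{\mathbb N}.$$

When $\theta_0$ is true, $W_k(\epsilon,\theta)$ is the amount by which the score of $\theta$ exceeds its expected score. The next result controls it for all $\theta$ at once. It does not assume (P).

**Theorem 3.4.** *Let $\Theta$ be Borel and let $\mu$ be arbitrary. For any windows and any $\theta_0\in\Theta$, almost surely*
$$\sup_{\theta\in\Theta}\ \liminf_kW_k(\epsilon,\theta)\le\sqrt\omega. \tag{3.4}$$

*Proof.* Fix $c>0$, and let $E$ be the set of $e\in\mathbb R^{\mathbb N}$ for which some $\theta\in\Theta$ has $\liminf_kW_k(e,\theta)>c$. This set is analytic, hence universally measurable. It suffices to show that $\mathbb P\{\epsilon\in E\}>0$ implies $c^2\le\omega$.

*Step 1: a model that fits the noise.* Changing finitely many coordinates does not affect membership in $E$. So $\mathbb P\{\epsilon\in E\}=1$ by Kolmogorov's zero–one law. By Theorem A.1 there is a Borel map $\xi:\mathbb R^{\mathbb N}\to\Theta$ with $\liminf_kW_k(\epsilon,\xi(\epsilon))>c$ almost surely. Put
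$$b_i=a_i\circ\xi,\qquad w_i=\mathbb E\big[r(\epsilon_i-b_i(\epsilon))-R(b_i(\epsilon))\big].$$
Since $|W_k|\le1$, Fatou's lemma gives $\liminf_k\operatorname{av}_kw_i\ge c$. Hence
$$\liminf_k\operatorname{av}_kw_i^2\ge c^2. \tag{3.5}$$

*Step 2: resampling.* We resample coordinates, in the manner of Efron and Stein [7]. Let $\tilde\epsilon$ be an independent copy of $\epsilon$. For $I\subset\mathbb N$, let $\epsilon^I$ agree with $\epsilon$ on $I$ and with $\tilde\epsilon$ elsewhere. Put
$$q_i(I)=\mathbb E\,\rho\big(b_i(\epsilon)-b_i(\epsilon^I)\big),\qquad Q_k(I)=\operatorname{av}_kq_i(I)=1-\mathbb E\,D_k\big(\xi(\epsilon),\xi(\epsilon^I)\big).$$
Fatou's lemma, applied in both directions, shows that for every $I\subset\mathbb N$,
$$\limsup_kQ_k(I)-\liminf_kQ_k(I)\le\omega. \tag{3.6}$$

We claim that if $J\subset I$, then
$$q_i(I)-q_i(J)\ge w_i^2\,\mathbf 1\{i\in I\setminus J\}. \tag{3.7}$$
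Fix $i$. Let $\mathcal F_I=\sigma(\epsilon_j:j\in I)$, and let $\alpha_I$ be the conditional distribution of $b_i(\epsilon)$ given $\mathcal F_I$. Thus $\alpha_{\mathbb N}$ is the point mass at $b_i(\epsilon)$. If $\beta$ is an $\mathcal F_I$-measurable random signed measure of bounded total variation, conditioning gives
$$\mathbb E\,B(\alpha_{\mathbb N},\beta)=\mathbb E\,B(\alpha_I,\beta). \tag{3.8}$$
Given $\mathcal F_I$, the variables $b_i(\epsilon)$ and $b_i(\epsilon^I)$ are independent with distribution $\alpha_I$. So $q_i(I)=\mathbb E\|\alpha_I\|_\rho^2$. Applying (3.8) for $I$ and for $J$ gives $\mathbb EB(\alpha_I,\alpha_J)=\mathbb E\|\alpha_J\|_\rho^2$. Therefore
$$q_i(I)-q_i(J)=\mathbb E\|\alpha_I-\alpha_J\|_\rho^2\ge0.$$

Now suppose $i\in I\setminus J$. Let $\zeta$ be the conditional distribution of $\epsilon_i-\tilde\epsilon_i$ given $\epsilon_i$, and let $\nu$ be its unconditional distribution. Then
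$$B(\alpha_{\mathbb N},\zeta)=r(\epsilon_i-b_i(\epsilon)),\qquad B(\alpha_{\mathbb N},\nu)=R(b_i(\epsilon)).$$
The measure $\zeta-\nu$ has mean zero, is $\mathcal F_I$-measurable, and is independent of $\mathcal F_J$. Hence
$$w_i=\mathbb E\,B(\alpha_I,\zeta-\nu)=\mathbb E\,B(\alpha_I-\alpha_J,\zeta-\nu).$$
Also $\mathbb E\|\zeta-\nu\|_\rho^2=\mathbb E\|\zeta\|_\rho^2-\|\nu\|_\rho^2\le1$. The Cauchy–Schwarz inequality now gives (3.7).

*Step 3: distant coordinates.* We claim that for every $J\subset\mathbb N$ and every $k$,
$$\limsup_{m\to\infty}Q_k\big(J\cup(m,\infty)\big)\le Q_k(J). \tag{3.9}$$
The sequences $\epsilon^{J\cup(m,\infty)}$ and $\epsilon^J$ each have distribution $\mu^{\mathbb N}$, and they agree in their first $m$ coordinates. Under $\mu^{\mathbb N}$, the function $b_i$ is a limit in probability of functions of finitely many coordinates. Thus $b_i(\epsilon^{J\cup(m,\infty)})\to b_i(\epsilon^J)$ in probability. Since $\rho$ is bounded and upper semicontinuous, (3.9) follows.

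*Step 4: a set $I$ for which $Q_k(I)$ oscillates.* Let $g$ be the supremum of $\liminf_kQ_k(J)$ over finite sets $J$. Fix $\eta>0$, and take a finite $J_0$ with $\liminf_kQ_k(J_0)>g-\eta$.

Given a finite set $J_j$, choose $k_j>j$ with $Q_{k_j}(J_j)<g+\eta$. By (3.9), choose $m_j$ larger than $j$ and than every element of $J_j$, with
$$Q_{k_j}\big(J_j\cup(m_j,\infty)\big)<g+\eta .$$
Then choose a window $V_{l_j}\subset(m_j,\infty)$, and put $J_{j+1}=J_j\cup V_{l_j}$.

Let $I=\bigcup_jJ_j$. For each $j$ we have $I\subset J_j\cup(m_j,\infty)$, so $Q_{k_j}(I)<g+\eta$ by (3.7). On the other hand, $V_{l_j}\subset I\setminus J_0$, so (3.7) also gives
$$Q_{l_j}(I)\ge Q_{l_j}(J_0)+\operatorname{av}_{l_j}w_i^2 .$$
Both $k_j$ and $l_j$ tend to infinity. With (3.5), we obtain
$$\liminf_kQ_k(I)\le g+\eta,\qquad\limsup_kQ_k(I)\ge g-\eta+c^2 .$$
By (3.6), $c^2\le\omega+2\eta$. Since $\eta$ is arbitrary, $c^2\le\omega$. ∎

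**Corollary 3.5.** *Assume (P) and (1.1). Suppose that $\Theta$ is Borel and that $\mu$ has a density or an atom. There are windows such that, for every $\theta_0\in\Theta$, with $\mathbb P_{\theta_0}$-probability one $\theta_0$ is the only $\theta\in\Theta$ that satisfies*
$$\liminf_k\ \operatorname{av}_k\,r\big(X_i-\langle\kappa_i,\theta\rangle\big)\ge R(0). \tag{3.10}$$

*Proof.* Choose $n_k$ so that, with $L_k=\lceil C_{n_k}\rceil$,
$$L_k\ge k,\qquad n_{k+1}\ge n_k+L_k,\qquad C_{n_k+L_k}/C_{n_k}\to\Lambda\in(1,\infty].$$
Let $V_k=\{n_k+1,\dots,n_k+L_k\}$. At every pair of distinct models,
$$D_k=\frac{C_{n_k+L_k}\,d^2_{n_k+L_k}-C_{n_k}\,d^2_{n_k}}{L_k}\longrightarrow D:=(\Lambda-1)d^2>0 .$$
Here $\Lambda<\infty$ because $D_k\le1$. In particular, $\omega=0$.

Under $\mathbb P_{\theta_0}$, the average in (3.10) equals $W_k(\epsilon,\theta)+\operatorname{av}_kR(a_i(\theta))$. For $\theta=\theta_0$ it converges almost surely to $R(0)$, by Hoeffding's inequality and $L_k\ge k$. For $\theta\ne\theta_0$, apply (3.1) with $\eta=D(\theta,\theta_0)/2$ to get
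$$\limsup_k\operatorname{av}_kR(a_i(\theta))\le R(0)-\gamma\eta<R(0).$$
On the single event (3.4), therefore, (3.10) fails for every $\theta\ne\theta_0$. ∎

**3.3. The main theorem.** Corollary 3.5 says only that each wrong model scores poorly infinitely often. Some further work turns this into estimators. The minimax argument below is adapted from the proof of [13, Theorem 3.2], which is credited there to Tsirelson. Choosing a solution of least norm after a Kadec renorming is a standard device in regularization.

**Theorem 3.6.** *Assume (P), and assume at least one of the following:*

*(a) $(\Theta,d)$ is separable;*

*(b) $\mu$ has a density or an atom, and (1.1) holds.*

*If $\Theta$ is Borel, the model is recoverable. If $\Theta$ is a countable union of weakly compact sets, the model is strongly consistently estimable in the norm topology.*

*Proof. Recovery.* Define a Borel set $\Gamma\subset\mathbb R^{\mathbb N}\times\Theta$ as follows. In case (b), it consists of the pairs $(X,\theta)$ that satisfy (3.10). In case (a), it consists of the pairs for which $d(\hat\theta_n,\theta)\to0$, with $\hat\theta_n$ from Theorem 2.5. This set is Borel because each $\hat\theta_n$ takes finitely many values and $d(t,\cdot)$ is a pointwise limit of Borel functions. In both cases, for every $\theta\in\Theta$, the section $\Gamma_X$ equals $\{\theta\}$ with $\mathbb P_\theta$-probability one.

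The set of $y$ for which $\Gamma_y$ has at least two points is analytic, and it is null for every $\mathbb P_\theta$. By Lemma A.2 it lies in a Borel set $N$ that is also null for every $\mathbb P_\theta$. The projection of $\Gamma\setminus(N\times\Theta)$ to $\mathbb R^{\mathbb N}$ is one-to-one. By Theorem A.1, this set is the graph of a Borel function on a Borel set. Extending that function by a constant gives a recovery map $\Psi$.

*Tests.* Now let $\Theta=\bigcup_h\Theta_h$, where the $\Theta_h$ are nonempty, weakly compact and increasing. Such a set is Borel, so $\Psi$ exists. Because $\mathcal T$ is separable, the weak topology on each $\Theta_h$ is metrizable.

Let $A,A'\subset\Theta$ be disjoint, nonempty and weakly compact, and let $\eta>0$. We claim there is an event $E$, depending on finitely many data, such that
$$\mathbb P_\theta(E)\le\eta\ \text{ for }\theta\in A,\qquad\mathbb P_\theta(E)\ge1-\eta\ \text{ for }\theta\in A'. \tag{3.11}$$
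Let $\mathcal C$ be the convex set of continuous functions $\mathbb R^{\mathbb N}\to[0,1]$ that depend on finitely many coordinates. For $f\in\mathcal C$, the map $\theta\mapsto\mathbb E_\theta f$ is weakly continuous.

Given priors $\pi$ on $A$ and $\pi'$ on $A'$, the mixtures $\mathbb P_\pi=\int\mathbb P_\theta\,\pi(d\theta)$ and $\mathbb P_{\pi'}$ give the set $\Psi^{-1}(A')$ probabilities $0$ and $1$. Approximating its indicator in $L_1(\mathbb P_\pi+\mathbb P_{\pi'})$ gives
$$\sup_{f\in\mathcal C}\,(\mathbb E_{\pi'}f-\mathbb E_\pi f)=1 .$$
The pairs $(\pi,\pi')$ form a compact convex set. By Theorem A.3, a single $f\in\mathcal C$ satisfies $\mathbb E_{\theta'}f-\mathbb E_\theta f\ge1-\eta/2$ for all $\theta\in A$ and $\theta'\in A'$. By Markov's inequality, $E=\{f>1/2\}$ satisfies (3.11). The claim is trivial if $A$ or $A'$ is empty.

*The estimator.* Take a countable subset of $\mathcal T^*$ that separates points and is closed under negation. List all triples $(\ell,s,s')$, with $\ell$ in this set and $s<s'$ rational, as a sequence $(\ell_k,s_k,s_k')$ in which each triple appears infinitely often. Let $E_k$ satisfy (3.11) with
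$$A=\Theta_k\cap\{\ell_k\le s_k\},\qquad A'=\Theta_k\cap\{\ell_k\ge s'_k\},\qquad\eta=2^{-k}.$$
Choose $n_1<n_2<\cdots$ so that $E_k$ depends only on the first $n_k$ data. Say that test $k$ *rejects* $t\in\Theta$ if $E_k$ occurs and $\langle\ell_k,t\rangle<s_k$.

Let $F_{h,m}$ be the set of $t\in\Theta_h$ rejected by no test $k$ with $h\le k\le m$. These sets are weakly compact and decrease in $m$. Let $h(m)\le m+1$ be the least $h$ for which $F_{h,m}\neq\emptyset$. Let $\tilde\theta_m$ be a point of $F_{h(m),m}$ that minimizes the norm $|\cdot|$ of Theorem A.4. Fix one such point for each of the $2^m$ outcomes of $E_1,\dots,E_m$, so that $\tilde\theta_m$ is a Borel function of the first $n_m$ data.

Fix the true model $\theta$. By the Borel–Cantelli lemma, the following two statements hold almost surely. Only finitely many tests reject $\theta$. The event $E_k$ occurs for all but finitely many $k$ with $\langle\ell_k,\theta\rangle\ge s_k'$. We work on this event.

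For each $t\ne\theta$, some triple has $\langle\ell,t\rangle<s<s'\le\langle\ell,\theta\rangle$, so infinitely many tests reject $t$. Thus $\bigcap_mF_{h,m}\subset\{\theta\}$ for every $h$, with equality for large $h$. Let $h_0$ be the least $h$ with equality. For $h<h_0$, compactness makes $F_{h,m}$ empty when $m$ is large. Hence $h(m)=h_0$ eventually.

The weakly compact sets $F_{h_0,m}$ decrease to $\{\theta\}$, so $\tilde\theta_m\to\theta$ weakly. They contain $\theta$, so $|\tilde\theta_m|\le|\theta|$ eventually. By weak lower semicontinuity, $|\tilde\theta_m|\to|\theta|$, and Theorem A.4 gives convergence in norm. Put $\hat\theta_n=\tilde\theta_m$ for $n_m\le n<n_{m+1}$. ∎

**Remark 3.7.** The norm conclusion applies to every countable union of norm-compact sets. It also applies to every closed convex subset of a reflexive space, including the whole space.

**Remark 3.8.** Suppose $\delta^2(a,b)$ is replaced by $1-e^{-(a-b)^2}$ in the definition of (P). Then case (b) of Theorem 3.6 holds for every $\mu$. Indeed, $\rho(t)=e^{-t^2}$ has the properties in Lemma 3.2(a), and the proof of Lemma 3.2(b) used a density only to make $\rho$ continuous.

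**Example 3.9.** Let $\mathcal T$ be the Sobolev space $H^{-1}$ of the circle, and let $\Theta$ consist of all finite real linear combinations of point masses. Bounding the number and the size of the coefficients exhibits $\Theta$ as a countable union of compact sets. Let $\kappa_{2m-1}$ and $\kappa_{2m}$ be integration against $\cos mt$ and $\sin mt$, and let $\mu$ have a density.

For distinct models, the sequence $\delta^2(\langle\kappa_i,\theta\rangle,\langle\kappa_i,\theta'\rangle)$ is nonnegative, almost periodic and not identically zero. It therefore has a positive mean, so (P) holds with $C_n=n$. Theorem 3.6 gives strong consistency in norm.

The limit is not separable. For $0<s<t<\pi$, the sequence $(\cos ms-\cos mt)^2$ has mean $1$ and is at most $4$. It thus exceeds $1/4$ on a set of lower density at least $3/16$. Since $\delta(0,u)$ is bounded away from zero for $1/2\le|u|\le2$, the unit masses in $(0,\pi)$ are uniformly separated in $d$. Any other $C_n$ satisfying (P) is asymptotic to a multiple of $n$, so [8, Theorem 2.12] applies for no normalization. For Gaussian errors, recoverability in this example is known [13, Theorem 1.6]. Here it follows, for every error density, from the existence of a mean.

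## 4. WHAT CAN GO WRONG

Two observations serve both constructions in this section.

First, every compact set $S\subset\mathbb R^{\mathbb N}$ is the set of noise-free data sequences of a problem with compact $\Theta\subset\ell_2$. Put $\beta_i=2^i(1+\max_{x\in S}|x_i|)$, map $x\in S$ to $\theta=(x_i/\beta_i)_i$, and let $\langle\kappa_i,\theta\rangle=\beta_i\theta_i$. The map is a homeomorphism onto its image, and we identify $S$ with that image.

Second, suppose two disjoint compact subsets of $\Theta$ carry priors whose mixtures are not mutually singular. Then the model is not recoverable. Nor is it consistently estimable in norm: the event that $\hat\theta_n$ is nearer to the first set would have probability tending to $1$ under one mixture and to $0$ under the other.

**4.1. Slowly growing normalizations.** The next construction is a random tree code in the spirit of Schulman [16]. We analyze it by the second-moment method, which is used for related Gaussian problems on trees in [1] and [13].

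**Theorem 4.1.** *Let $\mu$ have a density. Let $C_n$ be positive and nondecreasing, with $C_n\to\infty$ and $C_{n+\lceil C_n\rceil}/C_n\to1$. There is a problem with compact $\Theta\subset\ell_2$ that satisfies (P), in which the model is neither recoverable nor consistently estimable in norm.*

*Proof. Blocks.* We first find integers $0=t_0<t_1<\cdots$ with
$$L_k:=t_k-t_{k-1}\to\infty,\qquad C_{t_k}/k\to1. \tag{4.1}$$
Put $n_1=1$ and $n_{j+1}=n_j+\lceil C_{n_j}\rceil$. Let $c_1=0$, and let
$$c_i=\min\Big\{1,\ \frac{C_{n_{j+1}}-C_{n_j}}{n_{j+1}-n_j}\Big\},\qquad n_j<i\le n_{j+1}.$$
Then $c_i\to0$. With $C'_n=\sum_{i\le n}c_i$, the difference $C'_{n_j}-C_{n_j}$ is eventually constant. Both sequences are monotone and $C_{n_{j+1}}/C_{n_j}\to1$, so $C'_n/C_n\to1$. For $k\ge1$ let $t_k=\min\{n:C'_n\ge k\}$. Then $k\le C'_{t_k}<k+c_{t_k}$. Hence the $t_k$ increase strictly and, since $c_i\to0$, they satisfy (4.1).

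*The signals.* The function $\delta^2(0,\cdot)$ is continuous, vanishes at $0$, and tends to $1$ at infinity. So we can choose $\sigma_k$ with $\delta^2(0,\sigma_k)=1/(2L_k)$. To each word $w$ of length $k$ in the alphabet $\{1,\dots,9\}$ assign a label $u(w)$, uniformly distributed on $\{0,\sigma_k\}^{L_k}$, with all labels independent. For $s\in\{1,\dots,9\}^{\mathbb N}$, let $x(s)$ be the concatenation of $u(s_1),u(s_1s_2),\dots$. The map $s\mapsto x(s)$ is continuous, so its image $S$ is compact.

Consider two words of length $n$ that differ among their first $m$ letters. The contribution of blocks $m+1,\dots,n$ to $H^2_{t_n}$ is a sum of independent variables. Block $k$ supplies $L_k$ of them, each uniform on $\{0,1/(2L_k)\}$. The mean of the sum is $(n-m)/4$. By Hoeffding's inequality, the probability that it deviates from its mean by more than $\eta n$ for some such pair of words is at most
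$$2\cdot81^n\exp\Big(-8\eta^2n^2\Big/\sum_{k\le n}L_k^{-1}\Big).$$
This is summable in $n$, because $\sum_{k\le n}L_k^{-1}=o(n)$. Apply the Borel–Cantelli lemma for each $m$ and each rational $\eta>0$. For almost every labeling,
$$H^2_{t_n}\big(x(s),x(s')\big)/n\to1/4\qquad\text{for all }s\ne s'. \tag{4.2}$$
For such a labeling $s\mapsto x(s)$ is one-to-one. By (4.1) and the monotonicity of $H_n$ and $C_n$, condition (P) holds with $d=1/2$ off the diagonal.

*Two mixtures overlap.* Let $Q$ be the product measure whose factors in block $k$ equal $(\mu+\mu_{\sigma_k})/2$. For a label $u$ of block $k$, let $p_u$ be the density of the data in that block with respect to the corresponding marginal of $Q$. The average of $p_u$ over $u$ is $1$. The average of $\int p_u^2\,dQ$ is $(1+\Delta_k)^{L_k}$, where, writing $f$ and $f_k$ for the densities of $\mu$ and $\mu_{\sigma_k}$,
$$\Delta_k=\frac12\int\frac{(f-f_k)^2}{f+f_k}\le\int\big(\sqrt f-\sqrt{f_k}\big)^2=\frac1{L_k}.$$
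That average is therefore less than $3$.

Let $\pi_j$ be the distribution of $x(s)$ when $s_1=j$ and the other letters are independent and uniform. Let $Z_{j,n}$ be the density of $\mathbb P_{\pi_j}$ with respect to $Q$ on the first $n$ blocks. Expand $Z_{j,n}^2$ as an average over two independent words of length $n$ that begin with $j$. They share exactly $m$ initial letters with probability at most $9^{-(m-1)}$. After averaging over labelings, each shared block contributes a factor less than $3$, and every other block contributes the factor $1$. Hence
$$\mathbb E\int Z_{j,n}^2\,dQ\le\sum_{m\ge1}9^{-(m-1)}3^m=\frac92,$$
where the expectation is over the labeling.

For each labeling, $(Z_{j,n})_n$ is a $Q$-martingale, so $\int Z_{j,n}^2\,dQ$ is nondecreasing in $n$. By monotone convergence, we can fix a labeling that satisfies (4.2) and has $\sum_{j=1}^9\sup_n\int Z_{j,n}^2\,dQ<81$. The martingales then converge in $L_2(Q)$ to densities $Z_j$ of the measures $\mathbb P_{\pi_j}$, and
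$$\sum_j\int Z_j^2\,dQ<81=\Big(\int\sum_jZ_j\,dQ\Big)^2\le\int\Big(\sum_jZ_j\Big)^2dQ .$$
So $\int Z_jZ_l\,dQ>0$ for some $j\ne l$. The priors $\pi_j$ and $\pi_l$ are carried by disjoint compact sets, and their mixtures are not mutually singular. ∎

Theorems 3.6 and 4.1 together identify the normalizations for which pointwise convergence is enough.

**Corollary 4.2.** *Fix an error distribution with a density and a positive nondecreasing sequence $C_n\to\infty$. The following are equivalent:*

*(i) condition (1.1) holds;*

*(ii) the model is recoverable in every problem that satisfies (P) and has Borel $\Theta$;*

*(iii) the model is consistently estimable in norm in every problem that satisfies (P) and has compact $\Theta$.*

Monotonicity is a natural restriction here. Under (P), $C_n$ is asymptotic to the nondecreasing sequence $H_n^2(\theta,\theta')/d^2(\theta,\theta')$ for any $\theta\ne\theta'$.

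**4.2. Singular errors.** There are Cantor sets in $\mathbb R$ that are linearly independent over the rationals [11, §19]. Such a set meets each of its nonzero translates in at most one point. Any atomless probability measure on it satisfies the hypothesis of the next theorem.

**Theorem 4.3.** *Suppose that $\mu$ has no atoms and that $\mu_t\perp\mu$ for every $t\ne0$. There is a problem with compact $\Theta\subset\ell_2$ that satisfies (P) with $C_n=n$, in which the model is neither recoverable nor consistently estimable in norm.*

*Proof.* Let $\lambda$ be the uniform distribution on $[0,1]$. The distance between two probability measures will mean the largest difference between the probabilities they give to an event. We claim that, for each $M\in\mathbb N$ and $\eta>0$, there are disjoint compact sets $A_1,\dots,A_M\subset[0,1]$ carrying probability measures $\lambda_1,\dots,\lambda_M$ such that every $\lambda_j*\mu$ is within $\eta$ of $\lambda*\mu$.

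The argument is that of Wiener's lemma on continuous measures. For a $1$-periodic function $g$ and $N\in\mathbb N$, put $F_Ng=(\mathbf 1_{[0,1]}\,g(N\cdot))*\mu$. Then $\|F_Ng\|_1\le\int_0^1|g|$. If $g(t)=e^{2\pi ilt}$ for an integer $l\ne0$, then
$$\|F_Ng\|_2^2=\iint(1-|s-t|)_+\,e^{2\pi ilN(t-s)}\,\mu(ds)\,\mu(dt).$$
The Cesàro means in $N$ tend to zero, because $\mu\otimes\mu$ does not charge $\{l(t-s)\in\mathbb Z\}$. All the functions $|F_Ng|$ are bounded by the integrable function $\mathbf 1_{[0,1]}*\mu$. Applying the Cauchy–Schwarz inequality on a large interval shows that the Cesàro means of $\|F_Ng\|_1$ also tend to zero. By approximation with trigonometric polynomials, this holds for every periodic $g$ that is integrable on $[0,1]$ with mean zero.

Let $p_j$ be $1$-periodic, equal to $2M$ on $[\frac{2j-2}{2M},\frac{2j-1}{2M}]$ and to zero elsewhere in $[0,1)$. Choose $N$ with $\sum_j\|F_N(p_j-1)\|_1\le\eta$. Let $\lambda_j$ have density $p_j(Nt)$ on $[0,1]$, and let $A_j$ be the set where this density is positive. This proves the claim.

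We now define compact sets $S_i\subset[0,1]^i$. At stage $i$ we use the claim with $\eta=2^{-i-2}$ and a number $M_i$, obtaining sets $A_{i,j}$ and measures $\lambda_{i,j}$. Take $M_1=2$ and $S_1=A_{1,1}\cup A_{1,2}$. For $i>1$, write $S_{i-1}$ as a union of compact sets $K_{i,1},\dots,K_{i,M_i}$, each of diameter at most $1/i$ in the maximum norm. Put
$$S_i=\bigcup_jK_{i,j}\times A_{i,j}.$$
Let $S$ be the compact set of sequences $x$ with $(x_1,\dots,x_i)\in S_i$ for all $i$.

Let $x,x'\in S$ be distinct. For large $i$, no $K_{i,j}$ contains both of their initial segments of length $i-1$, so $x_i\ne x_i'$. Since $\delta(a,b)=1$ whenever $a\ne b$, condition (P) holds with $C_n=n$ and $d=1$ off the diagonal.

For $l=1,2$, define a prior $\pi_l$ on $S$ as follows. Draw $x_1$ from $\lambda_{1,l}$. Given $x_1,\dots,x_{i-1}$, draw $x_i$ from $\lambda_{i,j}$, where $j$ is the first index with $(x_1,\dots,x_{i-1})\in K_{i,j}$. The two priors are carried by disjoint compact sets.

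Under either mixture, the conditional distribution of $X_i$ given the earlier data is a mixture of the measures $\lambda_{i,j}*\mu$, so it is within $2^{-i-2}$ of $\lambda*\mu$. Summing over $i$ shows that each mixture is within $1/4$ of $(\lambda*\mu)^{\mathbb N}$. The two mixtures are thus within $1/2$ of each other, and are not mutually singular. ∎

## 5. CONCLUSIONS

For errors with a density, we now know what pointwise convergence of normalized Hellinger distances to a metric guarantees. Consistency in that metric is equivalent to separability. Recovery on all Borel classes, and norm consistency on all compact classes, are equivalent to the growth condition (1.1) on a nondecreasing normalization. When (1.1) holds, the existence of the limit already prevents the models from fitting the noise.

These are existence results, and they give neither rates of convergence nor practical algorithms. We have not determined exactly which atomless distributions without a density can be allowed in Theorem 3.6(b).

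## APPENDIX A. RESULTS USED FROM OTHER SUBJECTS

**Theorem A.1** (Jankov–von Neumann; Lusin–Souslin). *Let $Y,Z$ be Polish spaces, and let $\Gamma\subset Y\times Z$ be Borel with projection $E\subset Y$. There is a universally measurable map $\xi:E\to Z$ whose graph lies in $\Gamma$. If every section $\Gamma_y$ has at most one point, then $E$ and $\xi$ are Borel.*

See [11, 18.1, 21.10 and 15.2]. A universally measurable map into a Borel set $\Theta$ agrees, almost everywhere for a given probability measure, with a Borel map into $\Theta$.

**Lemma A.2.** *Let $\Theta$ be Borel. An analytic subset of $\mathbb R^{\mathbb N}$ that is null for every $\mathbb P_\theta$, $\theta\in\Theta$, lies in a Borel set with the same property.*

*Proof.* Let $Z$ be Polish and let $A\subset Z\times\mathbb R^{\mathbb N}$ be analytic. The set of pairs $(z,P)$, with $P$ a probability measure and $P(A_z)>0$, is analytic [11, 29.26]. Since $\theta\mapsto\mathbb P_\theta$ is continuous, the set $\{z:\mathbb P_\theta(A_z)=0\text{ for all }\theta\in\Theta\}$ is coanalytic. That is, the property in question is $\mathbf\Pi^1_1$ on $\mathbf\Sigma^1_1$. The First Reflection Theorem [11, 35.10] says that an analytic set with such a property has a Borel superset with the property. ∎

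**Theorem A.3** (Minimax theorem [9]). *Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. If $\phi:K\times\mathcal C\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_K\sup_{\mathcal C}\phi=\sup_{\mathcal C}\min_K\phi$.*

**Theorem A.4** (Kadec; see [5, Chapter II]). *Every separable Banach space has an equivalent norm $|\cdot|$ such that $x_m\to x$ weakly and $|x_m|\to|x|$ together imply $|x_m-x|\to0$.*
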